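# Unit Selection from Finite Samples: Which Counterfactual Bounds Can Be Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

Unit selection ranks groups of individuals by a benefit that depends on how each individual would respond to every treatment. Data usually only bound this benefit, and the bounds must themselves be estimated. For a fixed number $m$ of treatments, any standard Borel outcome space, and any bounded measurable benefit, we determine when the tight lower bound can be estimated uniformly over all populations. This is possible if and only if a combinatorial parameter of the benefit, its *splicing dimension*, is finite at every scale. The criterion is the same with and without observational data, and it also decides whether groups can be reliably ranked by their lower bounds. For the probability of a counterfactual event, the sample size needed for a fixed small error equals the dimension up to logarithmic factors. For finite-valued benefits, the bound from experimental data either cannot be learned or can be learned at the rate $n^{-1/\max\{2,m-1\}}$, up to logarithmic factors. For every $m$, some event attains this exponent.

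## 1 Introduction

A company wants to send its offer to customers whom the offer would persuade, and a physician wants to prescribe a drug to patients whom it would not harm. Both goals concern several potential outcomes of one individual. Li and Pearl [2019] expressed such goals through a benefit function. For binary treatment and outcome, they extended the results of Tian and Pearl [2000] to bound it tightly from experimental and observational data. They also showed that the bounds coincide under a condition called gain equality.

Later work has enlarged the setting. Li and Pearl [2022] considered nonbinary variables. Koch and Imai [2025] showed that, under unconfoundedness, the identifiable benefits are those additive in the potential outcomes. Shu and Li [2026] gave sharp bounds on discrete probabilities of causation.

A decision maker, however, has samples rather than distributions. Li and Pearl [2022] left open the statistical behavior of the bounds and the role of the numbers of treatment and outcome values. Li, Mao, and Pearl [2022] and Cheng et al. [2026] obtained sample sizes for bounds that are explicit functions of finitely many probabilities. Fan and Park [2010] treated the distribution of a scalar treatment effect.

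In general, a tight bound from experimental data is the value of a multi-marginal optimal transport problem. For two marginals, rates are known under regularity conditions on the cost [Manole and Niles-Weed, 2021; Hundrieser et al., 2022]. For several marginals, Gao et al. [2024] obtained rates for quadratic costs and left arbitrary costs open. These results give sufficient conditions. To our knowledge, no necessary and sufficient condition has been given.

This paper makes the following contributions, for bounded benefits and a fixed number of treatments.

- We characterize the benefits whose tight bounds can be learned without assumptions on the population (Theorem 1). In particular, this identifies the bounded measurable costs whose optimal transport value can be estimated uniformly over all marginals.
- We bound the required sample size from above and below, nearly linearly in the splicing dimension at scales proportional to the error (Theorems 2 and 3).
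- For finite-valued benefits and experimental data, we find the exact worst-case exponent of convergence (Theorem 4). With two or three treatments, every learnable bound has a root-$n$ rate up to logarithms. With four or more, this fails.

## 2 Motivating Example

A trial compares a drug with a control on $k$ endpoints. A physician wants to select a group in which many patients would be no worse off under the drug on any endpoint. This fraction is not identifiable, so she plans to estimate its two tight bounds and rank the groups by the midpoint.

The two bounds behave very differently. For a fixed accuracy, the lower bound needs on the order of $k$ patients, up to logarithmic factors, even if the endpoints are continuous. The upper bound needs exponentially many patients when the endpoints are binary. With just two continuous endpoints, no sample size suffices for all populations, either for the upper bound or for the midpoint. Section 5 derives these facts from the main results.

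## 3 Preliminaries

Let the treatments be $[m]=\{1,\dots,m\}$ with $m\ge2$, and let the outcome lie in a standard Borel space $\mathcal Y$. We write $Y_x$ for the outcome an individual would have under treatment $x$, and call $R=(Y_1,\dots,Y_m)$ the *response type*. Without intervention, the individual takes treatment $X$ and has outcome $Y=Y_X$. A *population* is any joint distribution of $(X,R)$. All distributions refer to a group with given pretreatment characteristics $z$, which we omit from the notation.

A *benefit* is a measurable map $b:\mathcal Y^m\to[0,1]$, and the benefit function is $E[b(R)]$. Any bounded payoff can be rescaled to this form. In the binary model of Li and Pearl [2019], $b$ gives the values $\beta,\gamma,\theta,\delta$ to compliers, always-takers, never-takers, and defiers. Gain equality is the condition $\beta+\delta=\gamma+\theta$.

We consider two tight lower bounds.

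- $L_e$ is the infimum of $E[b(R)]$ over populations with the given distribution of each $Y_x$.
- $L_o$ is the infimum over those that also have the given distribution of $(X,Y)$.

The upper bound for $b$ is one minus the lower bound for $1-b$, so it suffices to study lower bounds.

A *study of size $n$* has $n$ subjects in each experimental arm and $n$ observational subjects, all drawn independently. Arm $x$ records only $Y_x$, and the observational sample records $(X,Y)$. The *plug-in estimate* $\hat L$ is $L_e$ evaluated at the empirical distributions of the arms. It is the value of a linear program.

**Definition 1.** A bound is *learnable* if, for all $\varepsilon,\alpha>0$, there are a study size and an estimator whose error is at most $\varepsilon$ with probability at least $1-\alpha$ in every population. *Selection by the bound is learnable* if, in the same sense, independent studies of any two groups allow one to choose a group whose bound is within $\varepsilon$ of the larger bound.

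## 4 Main Results

### 4.1 Learnability of the Bounds

**Definition 2.** A *splice* of a list of response types $r^1,\dots,r^d$ is a type
$$(r^{i_1}_1,\dots,r^{i_m}_m),\qquad i_1,\dots,i_m\text{ distinct}.$$
For $\eta\in(0,1]$, the list is *$\eta$-separated* if, for some $t$, every member has benefit at most $t$ and every splice has benefit at least $t+\eta$. The *splicing dimension* $d(\eta)$ is the supremum of the lengths of $\eta$-separated lists.

A list shorter than $m$ has no splices, so $d(\eta)\ge m-1$. The dimension is nonincreasing in $\eta$.

The two splices of a complier and a defier are an always-taker and a never-taker. Gain equality therefore says that splicing conserves total benefit. The next theorem shows that learning needs much less: splicing must not improve arbitrarily long lists by a fixed amount. All proofs are in the appendix.

**Theorem 1.** *For every $m\ge2$ and every benefit $b$, the following are equivalent.*

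1. *$d(\eta)<\infty$ for every $\eta\in(0,1]$.*
2. *$L_e$ is learnable.*
3. *$L_o$ is learnable.*
4. *Selection by $L_e$ is learnable.*
5. *Selection by $L_o$ is learnable.*

### 4.2 Sample Size

In the next theorem, $O$ hides factors depending only on $m$, and $\tilde O$ also hides a fixed power of $\ln(d/\varepsilon)$.

**Theorem 2.** *Let $\varepsilon,\alpha\in(0,1/2)$, and suppose $d=d(\varepsilon/(50m))$ is finite. In every population, with probability at least $1-\alpha$:*

*(a) the plug-in estimate is within $\varepsilon$ of $L_e$, provided*
$$n\ge\tilde O(d\,\varepsilon^{-m})+O(\varepsilon^{-2}\ln(1/\alpha));$$

*(b) the estimator of Section 8.2 is within $\varepsilon$ of $L_o$, provided*
$$n\ge\tilde O(d\,\varepsilon^{-m-2})+O(\varepsilon^{-2}\ln(1/\alpha)).$$

To select among $M$ groups, one applies the theorem to each with $\alpha/M$ in place of $\alpha$.

**Theorem 3.** *There are constants $a_m>0$ and $d_0(m,\eta)$ with the following property. Let $d$ be an integer with $d_0(m,\eta)\le d\le d(\eta)$, and let*
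$$n\le a_m\,\eta\,d/\ln d.$$
*Then every estimator of $L_e$ or $L_o$ errs by at least $\eta/4$, with probability at least $1/3$, in some population. For some pair of groups, any given selection rule loses at least $\eta/2$ in either bound with probability at least $1/3$.*

If $b$ is the indicator of a counterfactual event, then $d(\eta)$ does not depend on $\eta$. For fixed $m$, $\varepsilon<1/4$, and $\alpha<1/3$, the required study size is then the dimension itself, up to logarithmic factors.

### 4.3 Rate of Convergence

If $b$ has finitely many values, then $d(\eta)$ is constant once $\eta$ is below the smallest gap between them. Call this constant $d_*$. If $d_*=\infty$, neither bound is learnable.

**Theorem 4.** *Let $p=\max\{2,m-1\}$.*

*(a) If $b$ has finitely many values and $d_*<\infty$, then in every population and for all $n\ge2$,*
$$E|\hat L-L_e|\le C(\ln n)^2\,(d_*/n)^{1/p},$$
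*where $C$ depends only on $m$ and the number of values.*

*(b) For every $m\ge2$, there are a $\{0,1\}$-valued benefit with $d_*\le m$ and a constant $a>0$ such that, for all large $n$, every estimator of $L_e$ has expected error at least $a\,(n\ln n)^{-1/p}$ in some population.*

## 5 Examples

### 5.1 Several Requirements

Suppose $b(r)=1$ if
$$\sum_{x=1}^m g_{l,x}(r_x)\ge0\qquad\text{for }l=1,\dots,k,$$
and $b(r)=0$ otherwise. The $g_{l,x}$ are arbitrary measurable real scores. Such requirements can express noninferiority to several competitors, synergy of two drugs, or concavity of a dose response.

Here $d_*\le k(m-1)$. Indeed, every member of a longer separated list violates a requirement, so some $m$ members violate the same one. Their $m$ cyclic splices have the same total score as they do. One of these splices therefore violates the requirement, a contradiction. Both lower bounds are thus learnable to a fixed accuracy from $\tilde O(k)$ subjects.

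In Section 2 we have $m=2$, and $b(r)=1$ when $r_1\ge r_2$ in all $k$ coordinates. The types $(\mathbf 1-e_l,e_l)$, where $e_l$ is a unit vector, form a separated list. Hence $d_*=k$.

For the upper bound we use $1-b$. The types $(y,y)$ form a separated list whenever the vectors $y$ are pairwise incomparable. The dimension is therefore at least $\binom{k}{\lfloor k/2\rfloor}$ on $\{0,1\}^k$, and infinite on $\mathbb R^k$ for $k\ge2$. In the latter case the midpoint is not learnable either, because the midpoint and the lower bound determine the upper bound.

### 5.2 Improved, Unchanged, and Harmed Individuals

Take two treatments and a real outcome, and assign one benefit to each of these three categories. The lower bounds are learnable if and only if the benefit of an unchanged individual is not strictly the smallest.

If it is strictly the smallest, the types $(y,y)$ give arbitrarily long separated lists. Conversely, two improved members always have an improved splice, and likewise for harmed members. A separated list of length four therefore contains two unchanged members. Their splices cannot be unchanged, so one is improved and the other is harmed. This forces the unchanged category to have strictly the smallest benefit.

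## 6 Discussion

Theorem 1 plays a role similar to the characterization of uniform convergence by scale-sensitive dimensions [Alon et al., 1997]. The main difficulty is that a dual solution of the empirical program is defined only on the outcome that each subject reveals. We treat dual solutions as partial functions and bound them from below by small families of total functions.

Several ingredients come from earlier work. Lemma 5 adapts the disambiguation argument of Alon et al. [2021] from two labels to $m$, in the spirit of list learning [Charikar and Pabbaraju, 2023]. Lemma 7 uses Dudley's chaining method. The estimator of $L_o$ is a minimum-distance estimator [Yatracos, 1985], analyzed by counting as in sample compression. The lower bounds use Poisson sampling and moment matching, as developed for entropy, total variation, and Wasserstein distances [Valiant and Valiant, 2011; Wu and Yang, 2016; Niles-Weed and Rigollet, 2022]. For the benefit $1\{r_1\ne r_2\}$, $L_e$ is the total variation distance, and the order $d/\ln d$ was already known.

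The results have limits. Theorems 2 and 3 differ in their scales, powers of $\varepsilon$, and logarithms, and specialized results can give better rates for smooth benefits. The exponent in Theorem 4 concerns $L_e$ and is a worst case over benefits. Our estimator of $L_o$ is not computationally efficient. Finally, a bound that is not learnable over all populations may become learnable under assumptions on the population.

## 7 Conclusion

For bounded benefits and finitely many treatments, the splicing dimension decides whether a tight bound can be learned and used for selection without assumptions on the population. It depends only on the benefit, so it can be examined before any data are collected. The exact rate for $L_o$ and an efficient estimator of it remain open.

## 8 Appendix

Let $c=1-b$ be the loss. For distributions $\mu=(\mu_1,\dots,\mu_m)$, let $F(\mu)$ be the supremum of $\int c\,d\pi$ over their couplings $\pi$. Let $T_n$ be the value of $F$ at the empirical distributions of $n$ independent draws from each $\mu_x$. Thus $L_e=1-F(\mu)$ and $\hat L=1-T_n$.

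### 8.1 Proof of Theorem 1

*Proof.* We use Theorems 2 and 3, which are proved below without Theorem 1. If statement 1 holds, Theorem 2 gives statements 2 and 3. Choosing the group with the larger estimate gives statements 4 and 5. If $d(\eta)=\infty$ for some $\eta$, Theorem 3 applies to every $n$. Statements 2 to 5 then fail with $\varepsilon=\eta/5$ and $\alpha=1/4$. □

### 8.2 Proof of Theorem 2

The proof rests on four lemmas. Write $\Lambda=\ln(N+1)$. A family of partial maps into $[m]$ *shatters* a set $D$ if every map $D\to[m]$ is the restriction of a member.

**Lemma 5.** *Let $|I|\le N$. Let $H$ be a nonempty family of partial maps from $I$ to $[m]$ that shatters no set of more than $d$ points. There is a family $\mathcal E$ of total maps $I\to[m]$, with $\ln|\mathcal E|\le md\Lambda^2$, such that each $h\in H$ has an $e\in\mathcal E$ with $e(i)\ne h(i)$ wherever $h$ is defined.*

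*Proof.* Let $\mathrm{sh}(G)$ count the sets shattered by $G\subseteq H$. For nonempty $G$ we have $1\le \mathrm{sh}(G)\le(N+1)^d$. Put $G_{i,x}=\{h\in G:h(i)=x\}$. We claim that
$$\sum_x \mathrm{sh}(G_{i,x})\le(m-1)\,\mathrm{sh}(G).\tag{1}$$
No $G_{i,x}$ shatters a set containing $i$. Take $D$ not containing $i$, and suppose exactly $j\ge1$ of the $G_{i,x}$ shatter it. If $j<m$, then $D$ contributes $m-1\ge j$ to the right side. If $j=m$, then $G$ shatters both $D$ and $D\cup\{i\}$, which contribute $2(m-1)\ge m$. This proves (1).

Given $h$, start with $G=H$ and visit the points of $I$ in a fixed order. At $i$, let $x$ be the first minimizer of $\mathrm{sh}(G_{i,x})$.

- If $h(i)=x$, call $i$ a *hit*, let $e(i)$ be the first label other than $x$, and replace $G$ by $G_{i,x}$.
- Otherwise, set $e(i)=x$ and keep $G$.

Then $e$ differs from $h$ wherever $h$ is defined. The map $h$ always remains in $G$. By (1), each hit multiplies $\mathrm{sh}(G)$ by at most $1-1/m$, so there are at most $md\Lambda$ hits. The set of hits determines $e$, and there are at most $(N+1)^{md\Lambda}$ such sets. □

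Now fix types $r^1,\dots,r^N$. Write $c_i=c(r^i)$, and write $c(i_1,\dots,i_m)$ for the loss of a splice. A *cover* is a pair $\sigma:[N]\to[m]$, $v\in[0,\infty)^N$ such that
$$\sum_x v_{i_x}\ge c(i_1,\dots,i_m)\quad\text{whenever }\sigma(i_x)=x\text{ for all }x.\tag{2}$$
Let $\ell(\eta)$ be the smaller of $1/\eta$ and the number of values of $b$, and put
$$\mathcal H(\eta)=m\Lambda^2\,\ell(\eta)\,d(\eta)\,\eta^{1-m}.$$

**Lemma 6.** *Let $1/\eta$ be an integer and $d(\eta)<\infty$. There is a family $\mathcal A_\eta$ of arrays $\varphi:[N]\times[m]\to[0,\infty)$, depending only on the types, such that:*

1. *$\ln|\mathcal A_\eta|\le\mathcal H(\eta)$;*
2. *$\sum_x\varphi(i,x)\ge c_i-(m+1)\eta$ for all $\varphi\in\mathcal A_\eta$ and all $i$;*
3. *every cover has some $\varphi\in\mathcal A_\eta$ with $\varphi(i,\sigma(i))\le v_i$ for all $i$.*

*Proof.* For $0\le j<1/\eta$, let
$$I_j=\{i:(j+1)\eta\le c_i<(j+2)\eta\}.$$
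Let $H_j$ consist of the partial maps $h$ from $I_j$ to $[m]$ such that $c(i_1,\dots,i_m)\le j\eta$ whenever $h(i_x)=x$ for all $x$. If $H_j$ shatters $D$, every splice from $D$ has loss at most $j\eta$, while every member has loss at least $(j+1)\eta$. Thus $D$ is $\eta$-separated, and $|D|\le d(\eta)$. Let $\mathcal E_j$ be the family given by Lemma 5.

For each nonempty $I_j$ and each vector $w$ of $m$ nonnegative integers with sum $j$, choose some $e_w\in\mathcal E_j$. For $i\in I_j$, define
$$\varphi(i,x)=\eta\max\{w_x:\ w_1+\dots+w_m=j,\ e_w(i)=x\},$$
where an empty maximum is zero. If $c_i<\eta$, put $\varphi(i,x)=0$. Let $\mathcal A_\eta$ contain the arrays obtained from all such choices.

At most $\ell(\eta)$ of the $I_j$ are nonempty, and each has at most $(j+1)^{m-1}\le\eta^{1-m}$ vectors $w$. This gives property 1.

Suppose $i\in I_j$ and $\sum_x\varphi(i,x)\le(j-m)\eta$. Then some $w$ with sum $j$ has $\eta w_x>\varphi(i,x)$ for every $x$. Taking $x=e_w(i)$ contradicts the definition of $\varphi$. Hence
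$$\sum_x\varphi(i,x)\ge(j-m+1)\eta>c_i-(m+1)\eta.$$
Property 2 is immediate when $c_i<\eta$, so it holds for all $i$.

Finally, take a cover. For $w$ with sum $j$, the restriction of $\sigma$ to $\{i\in I_j:v_i\le\eta w_{\sigma(i)}\}$ belongs to $H_j$, by (2). Choose $e_w$ to differ from this restriction throughout its domain. Then $e_w(i)=\sigma(i)$ implies $v_i>\eta w_{\sigma(i)}$, which gives property 3. □

**Lemma 7.** *Let $N=mn$ and $\eta_k=2^{-k}$. For all $\mu$ and all $K\ge1$ with $d(\eta_K)<\infty$,*
$$0\le F(\mu)-E\,T_n\le(m+1)\Big[\eta_K+\frac{2m\Lambda}{\sqrt n}\sum_{k=1}^K\sqrt{\ell(\eta_k)\,d(\eta_k)\,\eta_k^{3-m}}\Big].\tag{3}$$
*Changing one observation changes $T_n$ by at most $1/n$, and*
$$P(|T_n-E\,T_n|>s)\le2e^{-2ns^2/m}.\tag{4}$$

*Proof.* The value $T_n$ is a maximum over the fixed polytope of couplings of $m$ uniform distributions on $[n]$. One observation affects only tuples of total mass $1/n$. This gives the bounded difference, and (4) is McDiarmid's inequality.

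Choose the first optimal vertex in a fixed order, and view it as a random measure on $\mathcal Y^m$. Its expectation is a coupling of $\mu$. Thus $E\,T_n\le F(\mu)$.

For the other inequality, fix a coupling $\pi$. Draw $r^1,\dots,r^N$ independently from $\pi$, and let $\sigma$ be an independent uniform assignment of $n$ subjects to each arm. The revealed outcomes have the distribution that defines $T_n$. Condition on the types.

The number $nT_n$ is the largest total loss of a nonnegative weighting of the tuples with $\sigma(i_x)=x$, in which each subject has total weight one. We may replace "one" by "at most one", because $c\ge0$ and the unused weights, whose totals are equal across arms, can be coupled arbitrarily. By linear programming duality, there is a cover $(\sigma,v)$ with
$$nT_n=\sum_iv_i.$$
For $k=1,\dots,K$, let $\varphi^k\in\mathcal A_{\eta_k}$ be an array that Lemma 6 gives for this cover.

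Put $S_k(i)=\max\{0,c_i-(m+1)\eta_k\}$, so that $S_0=0$. We construct arrays $\Phi^k$ whose $i$th row sums to $S_k(i)$, starting from $\Phi^0=0$. Row $i$ of the entrywise maximum of $\Phi^{k-1}$ and $\varphi^k$ has sum at least $S_k(i)$. On the segment from row $i$ of $\Phi^{k-1}$ to that row, take the point with sum $S_k(i)$ as row $i$ of $\Phi^k$. By induction,
$$\Phi^k(i,\sigma(i))\le v_i.$$

The increment $D^k=\Phi^k-\Phi^{k-1}$ is nonnegative, and its row sums are at most $(m+1)\eta_k$. It is determined by $\varphi^1,\dots,\varphi^k$. Since $\mathcal H(\eta_k)\ge2\mathcal H(\eta_{k-1})$, it lies in a family of at most $e^{2\mathcal H(\eta_k)}$ such arrays that does not depend on $\sigma$. Let $Z_k$ be the maximum over this family of
$$W_D=\sum_i\Big[\frac1m\sum_xD(i,x)-D(i,\sigma(i))\Big].$$

If the $\sigma(i)$ were independent and uniform, Hoeffding's lemma would give
$$E\,e^{\lambda W_D}\le\exp\big(\lambda^2N(m+1)^2\eta_k^2/8\big).$$
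Equal arm sizes are the most likely of at most $(N+1)^m$ size vectors. Conditioning on them therefore multiplies this bound by at most $e^{m\Lambda}\le e^{\mathcal H(\eta_k)}$. Summing over the family, applying Jensen's inequality, and optimizing $\lambda$, we obtain
$$E\,Z_k\le(m+1)\eta_k\sqrt{3N\mathcal H(\eta_k)/2}.\tag{5}$$
Moreover,
$$nT_n\ge\sum_i\Phi^K(i,\sigma(i))\ge\frac1m\sum_iS_K(i)-\sum_{k=1}^KZ_k.$$
Divide by $n$, use (5), and average over the types. This bounds $\int c\,d\pi-E\,T_n$ by the right side of (3). Taking the supremum over $\pi$ completes the proof. □

To include observational data, attach a tag in $\{0,1\}$ to each outcome. Let $P_x$ be the distribution of $(Y_x,1\{X=x\})$. On tagged types, let $c'$ equal $c$ if exactly one tag is $1$, and zero otherwise. Let $F'$, $T'_n$, and $d'$ denote the corresponding quantities for the benefit $1-c'$.

**Lemma 8.** *$L_o=1-F'(P_1,\dots,P_m)$, and $d'(\eta)\le m\,d(\eta)$.*

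*Proof.* The $P_x$ determine, and are determined by, the experimental and observational distributions. Compatible populations therefore correspond to couplings of the $P_x$ in which exactly one tag is $1$, its position being $X$.

Take any coupling. Suppose its part without exactly one tag equal to $1$ has mass $u$. Write the $x$th marginal of this part as $\rho_x^0+\rho_x^1$ according to the tag, and let $t_x$ be the mass of $\rho^1_x$. Since $\sum_xP(X=x)=1$, we have $\sum_xt_x=u$. Replace this part by
$$\sum_{j:\,t_j>0}\ \rho_j^1\otimes\bigotimes_{x\ne j}\frac{\rho_x^0}{u-t_x}.$$
The marginals are unchanged, and exactly one tag is now $1$. The integral of $c'$ does not decrease, because $c'$ vanished on the part removed. This proves the first claim.

In a separated tagged list of length at least $m$, each member has positive loss, and so has exactly one tag equal to $1$. At least a fraction $1/m$ of the members share its position. Removing their tags gives a separated list for $b$. □

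We can now establish Theorem 2.

*Proof.* Choose $K$ with
$$\frac{\varepsilon}{32(m+1)}<\eta_K\le\frac{\varepsilon}{16(m+1)}.$$
Then $d(\eta_k)\le d$ for $k\le K$. Since $\ell(\eta)\le1/\eta$, the sum in (3) is at most $K\sqrt{d\,\eta_K^{2-m}}$. The bias is therefore at most $\varepsilon/8$ for all $n\ge n_0$, where $n_0=\tilde O(d\varepsilon^{-m})$. Together with (4), this proves (a).

For (b), Lemma 8 lets us take $n_0$ of the same order so that this bias bound also holds for $c'$. For any tuple $Q$ of tagged distributions, let $G(Q)$ be the expectation of $T'_{n_0}$ under $Q$. Then
$$|G(Q)-F'(Q)|\le\varepsilon/8.\tag{6}$$

The tags of the experimental subjects are unobserved. Let the *pool* of arm $x$ consist of its $n$ outcomes, each with both tags. A *context* $A$ for arm $x$ selects, with repetition, $n_0-1$ points from this pool and $n_0$ points from each other pool. For a tagged outcome $u$, let $g_A(u)$ be $n_0$ times the value of $T'_{n_0}$ on $A$ with $u$ added to arm $x$. By Lemma 7, any two values of $g_A$ differ by at most one.

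Put $h_A(y)=g_A(y,1)-g_A(y,0)$, and define the observable quantity
$$\tilde g_A=\frac1n\sum_{\text{arm }x}g_A(Y_x,0)+\frac1n\sum_{\text{observational}}1\{X=x\}\,h_A(Y).$$
Choose distributions $Q_x$ on the pools that minimize
$$\max_{x,A}\Big|\int g_A\,dQ_x-\tilde g_A\Big|,$$
breaking ties lexicographically. **The estimator is $1-G(Q)$.**

Let $\hat P_x$ be the empirical distribution of arm $x$ with its true tags. It is supported on the pool. The difference $\tilde g_A-\int g_A\,d\hat P_x$ is the difference of two averages of $1\{X=x\}h_A(Y_x)\in[-1,1]$, one over the observational sample and one over arm $x$.

Fix the subject indices and tags of a context, and condition on those subjects. This fixes $h_A$ and at most $n_0$ terms of the second average. All remaining terms are independent and have a common mean. By Hoeffding's inequality, the absolute difference exceeds $2s+2n_0/n$ with probability at most $4e^{-ns^2/2}$.

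There are at most $m(2n)^{mn_0}$ contexts. Take $s=\varepsilon/(32m)$. For $n$ as in (b), with probability at least $1-\alpha/2$, all these differences are at most $\varepsilon/(8m)$. By the choice of $Q$,
$$\Big|\int g_A\,dQ_x-\int g_A\,d\hat P_x\Big|\le\frac{\varepsilon}{4m}\quad\text{for all }x,A.\tag{7}$$

The function $G$ is an expectation over $mn_0$ independent draws. Change their distributions from $Q$ to $\hat P$ one at a time. At each step the other draws form a context, so (7) bounds the change by $\varepsilon/(4mn_0)$. Hence
$$|G(Q)-G(\hat P)|\le\varepsilon/4.$$
By (6), $|G(\hat P)-F'(\hat P)|\le\varepsilon/8$. By the bias bound and (4),
$$|F'(\hat P)-F'(P_1,\dots,P_m)|\le5\varepsilon/8$$
with probability at least $1-\alpha/2$. Adding the three errors and applying Lemma 8 proves (b). □

### 8.3 Proof of Theorem 3

We begin with two random families of distributions that are hard to tell apart. In one, the $m$ distributions nearly coincide. In the other, they are nearly disjoint. Below, $d\to\infty$ with $m$ and $\kappa$ fixed, and $\Delta=(\ln d)^3/\sqrt d$.

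**Lemma 9.** *There is $a'_m>0$ such that, for each $\kappa\in(0,1]$ and all large $d$, there are $\xi\in[0,\kappa/2]$ and two ensembles, numbered $0$ and $1$, as follows. Each randomly generates disjoint sets $I_0,\dots,I_m\subseteq[d]$, a measure $\nu$ on $I_0$, and measures $\rho_x$ on $I_x$. Let $p_x$ be $\nu+\rho_x$ normalized, or uniform if this measure is zero.*

*(a) Put $\tau=\xi$ in ensemble $0$ and $\tau=1-\xi$ in ensemble $1$. For each fixed $S\subseteq[d]$, with probability $1-O(d^{-2})$,*
$$\Big|\nu(S)-\tau\frac{|S|}d\Big|\le\Delta\quad\text{and}\quad\Big|\rho_x(S)-(1-\tau)\frac{|S|}d\Big|\le\Delta\ \text{ for all }x.$$

*(b) If $n\le a'_m\kappa d/\ln d$, the distributions of $2n$ draws from each $p_x$ under the two ensembles have total variation distance $o(1)$.*

*Proof.* Let $k=\lceil2\ln d\rceil$ and $B=1+4k^2/\kappa$. For a polynomial $g$ of degree at most $k$, the Markov brothers' inequality gives $\|g'\|\le(\kappa/2)\|g\|$ in the supremum norm on $[1,B]$. Applying it repeatedly in the Taylor expansion at $1$ gives
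$$|g(1)-g(0)|\le(e^{\kappa/2}-1)\|g\|\le\kappa\|g\|.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\zeta$ on $[1,B]$, of norm at most $\kappa$, with $g(1)-g(0)=\int g\,d\zeta$ for all such $g$. Taking $g=1$ shows that its positive and negative parts have a common mass $\zeta_0\le\kappa/2$.

Define measures on $[1,B]$ by $A=\delta_1+s^{-1}\zeta_-(ds)$ and $J=s^{-1}\zeta_+(ds)$. If $h$ has degree at most $k$ and $h(0)=0$, taking $g(s)=h(s)/s$ gives
$$h'(0)=\int h\,dA-\int h\,dJ.\tag{8}$$

Let $M_1$ be the measure on $\mathbb R^m$ that places $A$ on the diagonal $s\mapsto(s,\dots,s)$ and $J$ on each coordinate axis. Define $M_0$ by exchanging $A$ and $J$. At the origin, the derivative of a polynomial along the diagonal is the sum of its derivatives along the axes. By (8), $M_0$ and $M_1$ therefore have equal moments of degrees $1$ to $k$.

Both measures have mass at most $2(m+1)$. Divide them by $2(m+1)$ and put the remaining mass at the origin. This gives two distributions for a vector $W$, with equal moments up to degree $k$. In both, each coordinate has mean
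$$\omega=\frac{1+2\zeta_0}{2(m+1)}.$$
With $\xi=\zeta_0/(1+2\zeta_0)$, the diagonal contributes the fraction $\tau$ of this mean.

Draw $W^1,\dots,W^d$ independently. Let $I_0$ index the nonzero vectors on the diagonal, and $I_x$ those on axis $x$. Put $\nu(i)=W^i_1/(\omega d)$ on $I_0$ and $\rho_x(i)=W^i_x/(\omega d)$ on $I_x$. By Hoeffding's inequality, each inequality in (a) fails with probability at most $2\exp(-2\Delta^2\omega^2d/B^2)$. This is $O(d^{-2})$, because $B=O((\ln d)^2)$.

For (b), put $\lambda=\kappa/(10e^2mk)$, so that $2\lambda mB\le k/e^2$. Suppose first that index $i$ is seen in arm $x$ an independent Poisson number of times, with mean $\lambda W^i_x$. Write $|W|=\sum_xW_x$. The probability that a given index has count vector $u$ is
$$E\Big[\sum_{j\ge0}\frac{(-\lambda|W|)^j}{j!}\prod_x\frac{(\lambda W_x)^{u_x}}{u_x!}\Big].$$
Terms of degree at most $k$ agree in the two ensembles. Over all $u$, the absolute values of the terms of degree $l>k$ sum to
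$$\frac{(2\lambda|W|)^l}{l!}\le e^{-l}.$$
The total variation distance is thus at most $e^{-k}$ for one index, and at most $de^{-k}\le1/d$ for all indices together.

By (a), with probability $1-o(1)$ every arm has at least $\lambda\omega d/2$ observations. Given the weights and the arm totals, the observations in random order are independent draws from $p_x$. Keeping the first $2n$ proves (b) for $n\le\lambda\omega d/4$. This range includes the stated one for a suitable $a'_m$. □

We turn to Theorem 3.

*Proof.* Let $r^1,\dots,r^d$ be $\eta$-separated with threshold $t$. Apply Lemma 9 with $\kappa=\eta/(2m)$. Form a population by drawing $i_x\sim p_x$ independently, setting $Y_x=r_x^{i_x}$, and taking $X$ uniform and independent.

Any coupling of the outcomes, together with an independent uniform $X$, reproduces the observational distribution. Hence $L_o=L_e$. Also, a study of size $n$ can be generated from $2n$ draws from each $p_x$. By Lemma 9(b), with $a_m=a'_m/(2m)$, the distributions of the study under the two ensembles are at distance $o(1)$.

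Suppose Lemma 9(a) holds for $S=[d]$. In ensemble $1$, the $p_x$ have a common part of mass $1-\xi-O(\Delta)$. Coupling it by equal indices produces members of the list, so
$$L_e\le t+\xi+O(\Delta).$$
In ensemble $0$, under every coupling, the events $Y_x\in\{r_x^i:i\in I_x\}$ hold together with probability at least $1-m\xi-O(\Delta)$. The $I_x$ are disjoint, so on these events $R$ is a splice. Therefore
$$L_e\ge t+\eta-m\xi-O(\Delta).$$
Since $(m+1)\xi\le3\eta/8$, the gap exceeds $\eta/2$ for large $d$.

An estimator that always had error below $\eta/4$ with probability above $2/3$ would distinguish the ensembles with both error probabilities at most $1/3+o(1)$. This is impossible at distance $o(1)$.

For selection, draw one group from each ensemble and present them in random order. Any rule chooses the group from ensemble $1$ with probability at least $1/2-o(1)$. Except with probability $o(1)$, this choice loses more than $\eta/2$. □

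### 8.4 Proof of Theorem 4

The lower bound uses the following event. Let
$$\mathcal Y=\Big\{y\in[0,1]^m:\sum_xy(x)=1\Big\},\qquad s(r)=\sum_xr_x(x).$$
Call $r$ *diagonal* if $r_1=\dots=r_m$, and note that $s(r)=1$ in that case. Define
$$c(r)=1\{r\text{ is diagonal or }s(r)>1\}.\tag{9}$$

**Lemma 10.** *The benefit $1-c$ given by (9) has $d_*\le m$.*

*Proof.* Suppose a separated list has $m+1$ members. Its members have $c=1$, and hence $s\ge1$. Its splices have $c=0$, and hence $s\le1$. The average of $s$ over the splices equals its average over the members, so $s=1$ throughout. Every member is therefore diagonal, say $r^i=(y^i,\dots,y^i)$.

Fix two members $i,j$ and a position $x$, and fill the other positions from the remaining $m-1$ members. Using either $i$ or $j$ at position $x$ gives $s=1$, so $y^i(x)=y^j(x)$. All members thus coincide. Their splices are then diagonal, a contradiction. □

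Theorem 4 now follows.

*Proof.* (a) The claim is trivial if $d_*\ge n$. Otherwise, let $K$ be least with $\eta_K\le(d_*/n)^{1/p}$, so that $K=O(\ln n)$. In (3), $\ell$ is bounded by the number of values of $b$. The sum $\sum_{k\le K}\eta_k^{(3-m)/2}$ is $O(1)$ for $m=2$, equals $K$ for $m=3$, and is $O(\eta_K^{(3-m)/2})$ for $m\ge4$. In each case the bias satisfies the stated bound. By (4), $E|T_n-E\,T_n|=O(n^{-1/2})$.

(b) For $m\le3$, take a binary outcome and $b(r)=r_1$. Then $d_*=m-1$, and estimating $L_e$ is estimating a Bernoulli mean, for which the minimax error has order $n^{-1/2}$.

For $m\ge4$, use (9). Identify $[d]$ with the points of $\mathcal Y$ whose coordinates are multiples of $1/q$, so that $d=\binom{q+m-1}{m-1}$. Apply Lemma 9 with $\kappa=1/m$. Let $Y_x\sim p_x$ independently, with $X$ uniform and independent. Because $m\ge4$, we have $\Delta=o(1/q)$.

With probability $1-o(1)$, Lemma 9(a) holds for all the sets $\{y:y(x)\ge u\}$ with $u\in\{0,1/q,\dots,1\}$. Assume this. The mean of $y(x)$ under $p_x$ is then $1/m+O(\Delta)$.

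*Ensemble 0.* On the grid,
$$(q+1)\,c(r)\le q\,s(r)+1\{r\text{ is diagonal}\}.$$
Under any coupling, $E\,s(R)=1+O(\Delta)$. A diagonal type must use a point of $I_0$, so diagonal types have probability at most $\xi+O(\Delta)$. Hence
$$F\le1-\frac{1-\xi}{q+1}+O(\Delta).\tag{10}$$

*Ensemble 1.* Divide $\nu$ by the largest of the masses of $\nu+\rho_x$. The result is a common part of all the $p_x$. Couple it diagonally, where $c=1$. The remainders $\rho'_x$ have a common mass $\xi'=\xi+O(\Delta)$. If $V$ is a uniform grid point, then for all $x$ and $u$,
$$\rho'_x\{y:y(x)\ge u\}=\xi'P(V(x)\ge u)+O(\Delta).$$

We use an elementary fact. If two finitely supported measures on the line have equal mass and satisfy $\rho[u,\infty)\ge\rho^\circ[u,\infty)-\delta$ for all $u$, they can be coupled so that the first variable is at least the second outside mass $\delta$. To do so, set aside the top mass $\delta$ of $\rho^\circ$, and match the rest with $\rho$ in decreasing order.

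Apply this fact to coordinate $x$ under $\rho'_x$. For $x\ge2$, compare it with $\xi'$ times the distribution of $V(x)$, with $\delta=O(\Delta)$. For $x=1$, compare it with $\xi'$ times the distribution of $V(1)+1/q$. The largest atom of $V(1)$ is $(m-1)/(q+m-1)$, so here we may take
$$\delta=\frac{\xi(m-1)}{q+1}+O(\Delta).$$
Join these couplings conditionally on $V$, and draw each full outcome from $\rho'_x$ given its $x$th coordinate. Outside the exceptional masses, $s\ge1+1/q$, and so $c=1$. Hence
$$F\ge1-\frac{\xi(m-1)}{q+1}-O(\Delta).\tag{11}$$

Since $m\xi\le1/2$, the gap between (10) and (11) exceeds $1/(3q)$ for large $q$. Given a large $n$, we can choose $q$ of order $(n\ln n)^{1/(m-1)}$ so that Lemma 9(b) applies. As in the proof of Theorem 3, every estimator then errs by at least $1/(6q)$, with probability at least $1/3$, in some population. This proves (b). □
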